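\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE \bf Almost Everywhere Practical Stability of the Deployed Mean Action in Control Lyapunov Function Guided Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning with control Lyapunov function rewards (CLF-RL) trains a stochastic policy and then deploys its mean. Existing stability theory concerns a different controller, the optimum of a noise-free problem. This paper proves practical stability of the deployed mean without assuming that the exploration noise is small. The main result treats optimal Gaussian policies for Euler-discretized, globally Lipschitz systems with a constant input matrix and a quadratic CLF. The unsaturated CLF-RL cost and an input penalty are charged on the sampled actions, and the conditions on the weights and discount do not involve the magnitude of the noise. For a short enough control period, the mean steers almost every initial state in a given ball into a prescribed neighborhood of the origin and keeps it there. Outside a set of exponentially small volume, it does so at the exponential rate set in the reward. An example shows that ``almost every'' cannot be replaced by ``every''. A companion result bounds the long-run error of the mean of a maximum entropy policy, for control-affine systems with bounded inputs on a compact invariant set.
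\end{abstract}

\section{Introduction}
Controllers for legged robots are now routinely obtained by reinforcement learning (RL). Algorithms such as PPO \cite{ppo} and SAC \cite{sac} optimize a distribution over actions, and the robot then runs the mean of that distribution. The controller that is deployed is therefore not the one whose cost was optimized.

CLF-RL \cite{li} builds the reward from a control Lyapunov function (CLF) and its decrease condition; see also \cite{westenbroek}. Olkin, Compton and Ames \cite{olkin} showed that the deterministic optimal policy for the nominal reward is exponentially stabilizing at every discount factor, whereas general costs require weak discounting \cite{gaitsgory,postoyan}. The first question they leave open is whether there is a guarantee for the mean of a stochastically trained policy.

For linear-quadratic problems the optimal mean equals the noise-free optimal feedback \cite{wang}. For nonlinear systems, the results we know of need small noise or a sign condition. Montenegro et al.\ \cite{montenegro} bound the loss from switching off the noise by a multiple of its standard deviation, under Lipschitz assumptions. The robustness result \cite[Cor.~2]{olkin} needs a policy uniformly close to the noise-free optimum. A stochastic Lyapunov function \cite{leong} certifies the noise-free system when the second order term of the generator has a favorable sign. That sign fails on ridges of the value function, where two routes to the target are equally good. During training the noise pushes the state off a ridge, but the deployed mean can rest on it forever. Section~\ref{sec:example} shows that this happens in CLF-RL.

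This paper shows that such failures are confined to a null set. We begin in continuous time with maximum entropy policies, where an exact identity bounds the long-run error from almost every state of a compact invariant set (Theorem~\ref{thm:ct}). The main result (Theorem~\ref{thm:dt}) concerns Gaussian policies in discrete time, for Lipschitz systems with a constant input matrix and a quadratic CLF, under stated conditions on the weights and discount. For noise of any fixed magnitude, the ultimate error of the deployed mean tends to zero with the control period, from almost every initial state in a given ball. There are two mechanisms. First, wherever removing the noise raises the value function, optimality forces the closed loop to expand volume, which typical bounded trajectories cannot experience often. Second, near the origin the noisy decrease penalty makes the mean satisfy the reaching condition of a sliding mode controller. This gives a role to a reward term that the proofs in \cite{olkin} do not need.

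Several ideas are borrowed. The comparison of the value function with the CLF is from \cite{olkin}. Proving almost everywhere convergence by a volume argument is due to Rantzer \cite{rantzer}. Rifford \cite{rifford} designed almost globally stabilizing feedbacks from semiconcave CLFs. Kunisch and V\'asquez-Varas \cite{kunisch} proved $L^p$ near-optimality on finite horizons for feedbacks obtained by mollifying a semiconcave value function. In our setting the feedback is whatever the noisy optimization returns, and the conclusions hold for all time.

\section{Preliminaries}
``Almost every'' and $\vol$ refer to Lebesgue measure, $\Ball_r$ is the closed ball of radius $r$ about the origin, and $[s]_+=\max\{s,0\}$.

\subsection{Continuous Time}
Consider $\dot x=f(x)+g(x)u$ with $x\in\R^n$, $u\in\mathcal U\subset\R^m$ and $f(0)=0$. A function $V$ is a CLF on $\mathcal X$ if there are $c_1,c_2,\alpha>0$ and a Borel feedback $\mu:\mathcal X\to\mathcal U$ such that, on $\mathcal X$,
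\begin{equation}\label{eq:clf}
c_1\|x\|^2\le V\le c_2\|x\|^2,\quad \nabla V^T(f+g\mu)\le-\alpha V .
\end{equation}
Let $v$ be a smooth bounded vector field with flow $\varphi_t$, and let $Z>0$ be smooth with $\dv(Zv)=Z\mathcal A$. Liouville's formula gives
\begin{equation}\label{eq:liouville}
\int_{\mathcal X}Z(x)\,e^{\int_0^T\mathcal A(\varphi_t x)dt}\,dx=\int_{\varphi_T\mathcal X}Z\,dx .
\end{equation}

\subsection{Discrete Time}
For a control period $h\in(0,1]$ and a constant input matrix $B$, let
\begin{equation*}
F(x,u)=x+h\big(f(x)+Bu\big),\qquad u\in\R^m .
\end{equation*}
The area formula \cite{evans} replaces \eqref{eq:liouville}. A Lipschitz bijection $\Psi:S'\to S$ between measurable subsets of $\R^n$ has a Lipschitz extension, which is differentiable almost everywhere, and for Borel $\psi\ge0$,
\begin{equation}\label{eq:area}
\int_S\psi\,dx=\int_{S'}\psi(\Psi(z))\,|\det D\Psi(z)|\,dz .
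\end{equation}
We also use Gaussian integration by parts. Let $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $j$ be locally Lipschitz with polynomially bounded gradient. Then $\E j(u+\xi)$ is smooth in $u$, with gradient
\begin{equation}\label{eq:stein}
\E\nabla j(u+\xi)=\Sigma^{-1}\E[\xi\, j(u+\xi)] .
\end{equation}

\section{Continuous Time Stability}
Fix a discount rate $\gamma>0$.

\begin{assumption}\label{as:ct}
$\mathcal U$ is compact and convex with nonempty interior. $\mathcal X$ is compact and forward invariant under all inputs with values in $\mathcal U$. The maps $f,g$ are $C^1$, and $V\in C^2$ is a CLF on $\mathcal X$. The stage cost $\ell$ is locally Lipschitz, and on $\mathcal X\times\mathcal U$,
\begin{equation*}
\ell(x,u)\ge\zeta_-V(x),\qquad \ell(x,\mu(x))\le\zeta_+V(x),
\end{equation*}
where $\zeta_\pm>0$ and $\gamma\zeta_+<(\gamma+\alpha)\zeta_-$.
\end{assumption}

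The nominal CLF-RL cost $\beta V+\rho[\dot V+\lambda V]_+$, with $\lambda\le\alpha$, has $\zeta_\pm=\beta$ and so qualifies for every $\gamma$. For the saturated and regularized cost of \cite{olkin}, the last inequality is the counterpart of the condition $q_{\bar c}<1$ there.

During training, an action is drawn from $\pi(\cdot|x)$ and held for an exponentially distributed time of mean $h$. Each draw is charged $\tau=h\vartheta$ times the relative entropy of $\pi(\cdot|x)$ with respect to the uniform probability measure $du$ on $\mathcal U$. Thus $\vartheta$ is the entropy weight per unit time.

Only the data on $\mathcal X$ matter, so we cut off $f$, $g$ and $\ell$ smoothly outside a neighborhood of $\mathcal X$. With $\varphi^u_t$ the flow under the constant input $u$, the Bellman equations are
\begin{align*}
Q(x,u)&=\int_0^\infty e^{-(\gamma+\frac1h)t}\Big[\ell(\varphi^u_tx,u)+\tfrac1hJ^*(\varphi^u_tx)\Big]dt,\\
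J^*(x)&=-\tau\log\int_{\mathcal U}e^{-Q(x,u)/\tau}du .
\end{align*}
They define a monotone contraction on bounded continuous functions, with modulus $1/(1+\gamma h)$. The optimal policy has density $\pi^*(u|x)=e^{(J^*(x)-Q(x,u))/\tau}$. Its mean $\bar\pi(x)\in\mathcal U$ is continuous, and the deployed system is
\begin{equation}\label{eq:ct_dep}
\dot x=f^*(x):=f(x)+g(x)\bar\pi(x).
\end{equation}

\begin{theorem}\label{thm:ct}
Suppose Assumption~\ref{as:ct} holds. There is a constant $C$ such that, for all $h,\vartheta\in(0,1]$ and almost every $x_0\in\mathcal X$, system \eqref{eq:ct_dep} has a solution from $x_0$ with
\begin{equation*}
\limsup_{T\to\infty}\frac1T\int_0^T\|x(t)\|^2dt\le C\Big(h+\vartheta\log\frac e\vartheta\Big).
\end{equation*}
If $f^*$ is locally Lipschitz, this is the only solution from $x_0$.
\end{theorem}

The proof rests on two lemmas and needs no differentiability of $J^*$.

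\begin{lemma}\label{lem:ct_upper}
On $\mathcal X$, $J^*\le\frac{\zeta_+}{\gamma+\alpha}V+C(h+\vartheta\log\frac e\vartheta)$.
\end{lemma}
\begin{proof}
Let $U=\zeta_+V/(\gamma+\alpha)$. The function $\ell+\dot U-\gamma U$ is Lipschitz on $\mathcal X\times\mathcal U$ and nonpositive at $(x,\mu(x))$. At $(\varphi_t^ux,u)$ it is therefore at most $C(\|u-\mu(x)\|+t)$.

Replace $J^*$ by $U+a$, with $a$ constant, in the formula for $Q$. Integration by parts bounds the result by
\begin{equation*}
U(x)+\frac{a+Ch(\|u-\mu(x)\|+h)}{1+\gamma h}.
\end{equation*}
In the second Bellman equation, keep only the set $\mu(x)+\vartheta(\mathcal U-\mu(x))\subset\mathcal U$, which has measure $\vartheta^m$. The Bellman operator then maps $U+a$ to at most
\begin{equation*}
U+\frac{a+Ch(\vartheta+h)}{1+\gamma h}+h\vartheta m\log\frac1\vartheta .
\end{equation*}
This is at most $U+a$ when $a$ is a large enough multiple of $h+\vartheta\log(e/\vartheta)$. Monotonicity and the invariance of $\mathcal X$ give $J^*\le U+a$.
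\end{proof}

\begin{lemma}\label{lem:density}
Let $Z=e^{-J^*/\tau}$. In the sense of distributions, $\dv(Zf^*)=Z\mathcal A$, where $\mathcal A$ is bounded and continuous and satisfies $\tau\mathcal A\ge\zeta_-V-\gamma J^*-C\tau$ on $\mathcal X$.
\end{lemma}
\begin{proof}
Fix $u$ and write $f_u=f+gu$. Along $\varphi^u_t$, the function $Q(\cdot,u)$ has the continuous derivative $(\gamma+\frac1h)Q-\ell-\frac1hJ^*$. Hence $\dv(e^{-Q/\tau}f_u)=e^{-Q/\tau}\mathcal A_u$ in distributions, with
\begin{equation*}
\tau\mathcal A_u=\tau\dv f_u+\ell-\gamma J^*+(\gamma+\tfrac1h)(J^*-Q).
\end{equation*}
Integrate over $u$. Since $e^{-Q/\tau}=Z\pi^*$ and $f_u$ is affine in $u$, the identity holds with $\mathcal A=\int\mathcal A_u\pi^*du$. The inequality follows from $\int(J^*-Q)\pi^*du=\tau\int\pi^*\log\pi^*du\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ct}]
Mollify $Z$, $Zf^*$ and $Z\mathcal A$ at scale $1/i$, and write the results as $Z_i$, $Z_if_i$ and $Z_i\mathcal A_i$. Then $\dv(Z_if_i)=Z_i\mathcal A_i$, while $f_i\to f^*$ and $\mathcal A_i\to\mathcal A$ locally uniformly. The functions $\|f_i\|$, $Z_i$ and $1/Z_i$ are bounded uniformly in $i$. The flow $\varphi^i_T$ of $f_i$ therefore maps $\mathcal X$ into a ball of radius $O(1+T)$. By \eqref{eq:liouville}, the functions
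\begin{equation*}
\Theta_i(x)=\sum_{T=1}^\infty T^{-n-2}\exp\int_0^T\mathcal A_i(\varphi^i_tx)\,dt
\end{equation*}
have uniformly bounded integrals over $\mathcal X$.

By Fatou's lemma, for almost every $x_0$ some subsequence of $\Theta_i(x_0)$ is bounded. By the Arzel\`a--Ascoli theorem, a further subsequence of $\varphi_t^ix_0$ converges locally uniformly to a solution $x(t)$ of \eqref{eq:ct_dep}, which remains in $\mathcal X$. This solution satisfies $\int_0^T\mathcal A(x(t))dt\le(n+2)\log T+O(1)$. Divide by $T$ and apply Lemmas~\ref{lem:ct_upper} and~\ref{lem:density}, noting that $\zeta_--\gamma\zeta_+/(\gamma+\alpha)>0$ and $\tau\le h$.
\end{proof}

\section{Discrete Time Stability}
We now turn to the Gaussian policies used with PPO. Training and deployment share one control period, the noise is fixed, and the conclusions hold pointwise in time. We then examine robustness and give the example.

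\subsection{Gaussian Formulation}
Fix $\beta,\rho,w,\gamma>0$ and $0<\lambda<\alpha$, and let $\delta=1-\gamma h$. The stage cost is the nominal cost of \cite{olkin}, written per unit time, together with the input regularizer used there:
\begin{align*}
\ell(x,u)&=\beta V(x)+\rho[D(x,u)]_++w\|u\|^2,\\
D(x,u)&=\frac{V(F(x,u))-V(x)}h+\lambda V(x).
\end{align*}
During training, $x_{k+1}=F(x_k,u_k+\xi_k)$, where $u_k$ is the mean action and the $\xi_k\sim\mathcal N(0,\Sigma)$ are independent, with $\Sigma\succ0$. The cost is charged on the sampled action. Up to an additive constant, its expectation is
\begin{align*}
\bar\ell(x,u)&=\beta V(x)+\chi(x,u)+w\|u\|^2,\\
\chi(x,u)&=\rho\,\E[D(x,u+\xi)]_+ .
\end{align*}
The value function is
\begin{equation*}
J^*(x_0)=\inf\ \E\sum_{k=0}^\infty h\delta^k\bar\ell(x_k,u_k),
\end{equation*}
with the infimum taken over nonanticipative mean actions.

Put $\bar J(z)=\E J^*(z+hB\xi)$. The cost is continuous, nonnegative and coercive in $u$, and the transitions are weakly continuous. Hence \cite{feinberg}
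\begin{equation}\label{eq:bellman}
J^*(x)=\min_u\big\{h\bar\ell(x,u)+\delta\bar J(F(x,u))\big\},
\end{equation}
and Borel minimizers exist and are exactly the optimal stationary policies. Let $\pi^*$ be any of them. The deployed system is
\begin{equation}\label{eq:dt_dep}
x_{k+1}=F^*(x_k):=F(x_k,\pi^*(x_k)).
\end{equation}

\begin{assumption}\label{as:sys}
The map $f$ is globally Lipschitz and $B$ has full column rank. The function $V(x)=x^TPx$ satisfies \eqref{eq:clf} on $\R^n$ with $g=B$ and a feedback $\mu$ bounded by a multiple of $\|x\|$.
\end{assumption}

\begin{assumption}\label{as:inc}
There are $W\succ0$, $L<\gamma/2$ and a globally Lipschitz feedback $\kappa$ such that $f_\kappa=f+B\kappa$ satisfies, for all $x,z$,
\begin{equation*}
z^TW\big(f_\kappa(x+z)-f_\kappa(x)\big)\le L\,z^TWz .
\end{equation*}
\end{assumption}

This holds for every $f$, with $\kappa=0$, once $\gamma$ exceeds twice the Lipschitz constant of $f$. It holds for every $\gamma$ when the system is a stabilizable linear system with a matched nonlinearity, such as the double integrator model on which CLF-RL is built.

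Let $c_3$ be the least eigenvalue of $2B^TPB$, and let $\underline\sigma^2,\bar\sigma^2$ be the extreme eigenvalues of $\Sigma$. Choose $K$, depending only on $f,B,P,\mu,\alpha$, so that $|D(x,0)|\le KV(x)$ and each of
\begin{equation*}
\|\mu\|,\qquad \|2B^TP(f+B\mu)\|/c_3,\qquad \|2B^TPF(x,0)\|
\end{equation*}
is at most $K\sqrt{V(x)}$ for all $x$ and $h\le1$. Define
\begin{gather*}
b=\tfrac12\min\{\alpha-\lambda,\gamma+\lambda\},\qquad c_0=\frac\beta{\gamma+\lambda+b},\\
\theta=\frac{9(\gamma+\lambda)w\bar\sigma}{c_0c_3\underline\sigma}.
\end{gather*}

\begin{assumption}\label{as:weights}
$10wK^2\le(\alpha-\lambda)c_0$, $\theta\le1$, and
\begin{equation*}
\frac{\rho\theta K}2+\frac{(\rho\theta K)^2}{16w}<bc_0 .
\end{equation*}
\end{assumption}

As in \cite[Thm.~3]{olkin}, this keeps the regularizer from dominating. It holds for any $\gamma$ if $w$ is small, and for any $w$ if $\gamma+\lambda$ is small. It is unchanged when $\Sigma$ is multiplied by a positive number, however large.

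\begin{theorem}\label{thm:dt}
Suppose Assumptions~\ref{as:sys}--\ref{as:weights} hold, and let $R>0$. There is a constant $C$, and for every $r>0$ there are $h_0,r_1>0$, such that for all $h\le h_0$ the solutions of \eqref{eq:dt_dep} satisfy the following.
\begin{enumerate}
\item For almost every $x_0\in\Ball_R$, $\limsup_k\|x_k\|\le r$ and
\begin{equation}\label{eq:avg}
\limsup_{N\to\infty}\frac1N\sum_{k<N}\|x_k\|^2\le C\sqrt h .
\end{equation}
\item For all $x_0\in\Ball_R$ outside a set of volume at most $Ce^{-1/\sqrt h}$, and all $k\ge0$,
\begin{equation}\label{eq:exp}
\|x_k\|\le C(1-\lambda h)^{k/2}\|x_0\|^{1/2}+r .
\end{equation}
\item Every solution starting in $\Ball_{r_1}$ remains in $\Ball_r$.
\end{enumerate}
\end{theorem}

We use six lemmas. Throughout, $h$ is sufficiently small. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\Sigma$, $R$ and the other data, but not on $h$ or $r$.

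Under exploration the decrease penalty does not vanish along the CLF controller, and near the origin it is of first order in $y:=2B^TPx$. The first lemma recovers the key inequality of \cite{olkin} in spite of this.

\begin{lemma}\label{lem:diss}
Let $s=\rho\bar\sigma/c_0$ and $M=3ws/c_3$. For all $x$ and $u$,
\begin{align}
J^*(x)&\le c_0V(x)+M\|y\|+C\sqrt h,\label{eq:upper}\\
(\gamma+\lambda)J^*(x)&\le\bar\ell(x,u)+C\sqrt h .\label{eq:diss}
\end{align}
\end{lemma}
\begin{proof}
Let $\langle y\rangle=(\|y\|^2+h)^{1/2}$, $e=y/\langle y\rangle$ and $U=c_0V+M\langle y\rangle$. Use the feedback $u=\mu-se$, and let dots denote derivatives along $f+Bu$. Since $y^Te\ge[\|y\|-\sqrt h]_+$,
\begin{align*}
\dot V&\le-\alpha V-s[\|y\|-\sqrt h]_+,\\
\chi&\le\rho\bar\sigma\|y\|+Ch(1+V),\\
w\|u\|^2&\le2wK^2V+2ws^2\|e\|^2,\\
M\tfrac{d}{dt}\langle y\rangle&\le3wKs\|e\|\sqrt V-3ws^2\|e\|^2 .
\end{align*}
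The last two right-hand sides sum to at most $\frac{17}4wK^2V$. Because $c_0s=\rho\bar\sigma$, the terms in $\|y\|$ cancel in $\chi+c_0\dot V$. Also $\beta-(\gamma+\alpha)c_0\le-(\alpha-\lambda)c_0/2$. Assumption~\ref{as:weights} now gives
\begin{equation*}
\bar\ell+\dot U-\gamma U\le-cV+C\sqrt h(1+V).
\end{equation*}
As $\|\nabla^2U\|\le C/\sqrt h$, Taylor's formula yields
\begin{equation*}
h\bar\ell+\delta\,\E U(F(x,u+\xi))\le U(x)+Ch^{3/2}.
\end{equation*}
Iterating gives $J^*\le U+C\sqrt h$, and \eqref{eq:upper} follows.

Now let $u$ be arbitrary, and put $\tilde y=2B^TPF(x,0)$. By convexity, $D(x,u+\xi)\ge D(x,0)+\tilde y^T(u+\xi)$. Use $[D]_+\ge\theta D$ on the event $\tilde y^T\xi>0$ (on any event of probability $1/2$ if $\tilde y=0$) and $[D]_+\ge0$ elsewhere. This gives
\begin{equation*}
\chi\ge\rho\theta\big(\tfrac12D(x,0)+\tfrac12\tilde y^Tu+\tfrac13\underline\sigma\|\tilde y\|\big).
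\end{equation*}
We have $\rho\theta\underline\sigma/3=(\gamma+\lambda)M$. Completing the square in $u$ and using Assumption~\ref{as:weights},
\begin{equation*}
\chi+w\|u\|^2\ge(\gamma+\lambda)M\|\tilde y\|-(bc_0-c)V .
\end{equation*}
Finally, $\|\tilde y-y\|\le Ch(1+V)$ and $\beta-bc_0=(\gamma+\lambda)c_0$, so \eqref{eq:upper} implies \eqref{eq:diss}.
\end{proof}

The effect of switching off the noise is measured by the gap
\begin{equation*}
\Gamma(z)=\frac1h\big[J^*(z)-\bar J(z)\big]_+ .
\end{equation*}

\begin{lemma}\label{lem:basic}
For all $x,x'$ we have $J^*(x)\ge c\|x\|^2$, $\|\pi^*(x)\|\le C(1+\|x\|)$, and
\begin{gather}
|J^*(x)-J^*(x')|\le C(1+\|x\|+\|x'\|)\|x-x'\|,\label{eq:lip}\\
J^*(F^*x)\le(1-\lambda h)J^*(x)+h\Gamma(F^*x)+Ch^{3/2}.\label{eq:descent}
\end{gather}
For some $d$ independent of $h$, the set $S_d=\{J^*\le d\}$ is forward invariant for \eqref{eq:dt_dep} and satisfies $\Ball_R\subset S_d\subset\Ball_C$.
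\end{lemma}
\begin{proof}
With $v=f(x)+Bu$ we have $D=2x^TPv+hV(v)+\lambda V(x)$, which is convex in $u$. Together with \eqref{eq:stein}, this gives the following property.
\begin{itemize}
\item[(P)] $\bar\ell$ is smooth in $u$ with $\nabla_u^2\bar\ell\succeq2wI$. Near $(x,u)$, both $\bar\ell$ and $\nabla_u\bar\ell$ are Lipschitz with constant $C(1+\|x\|+\|u\|)$.
\end{itemize}

Let $(x_k,u_k)$ be the optimal training process from $x$. Taking expectations in the dynamics,
\begin{equation*}
\|x\|\le\E\|x_k\|+Ch\sum_{i<k}\E(\|x_i\|+\|u_i\|).
\end{equation*}
Average over $k\le1/h$ and apply the Cauchy--Schwarz inequality to get $\|x\|^2\le CJ^*(x)$.

From $x'$, apply $u'_k=u_k+\kappa(x'_k)-\kappa(x_k)$ with the same noise. By Assumption~\ref{as:inc},
\begin{equation*}
\|x_k'-x_k\|^2\le C(1+2Lh+Ch^2)^k\|x'-x\|^2 .
\end{equation*}
Since $2L<\gamma$, we get $\sum h\delta^k\|x'_k-x_k\|^2\le C\|x'-x\|^2$. By \eqref{eq:upper},
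\begin{equation*}
\E\sum h\delta^k(1+\|x_k\|^2+\|u_k\|^2)\le C(1+\|x\|^2).
\end{equation*}
Property (P), the Cauchy--Schwarz inequality and symmetry in $x,x'$ give \eqref{eq:lip}.

Comparing $u=\pi^*(x)$ with $0$ in \eqref{eq:bellman} gives
\begin{equation*}
w\|u\|^2\le C(1+\|x\|^2)+C(1+\|x\|+h\|u\|)\|u\|,
\end{equation*}
which bounds $\pi^*$. Substituting \eqref{eq:diss} into \eqref{eq:bellman} and using $1-(\gamma+\lambda)h\le\delta(1-\lambda h)$ gives \eqref{eq:descent}.

By \eqref{eq:lip}, $\Gamma(F^*x)\le C(1+\sqrt{J^*(x)})$. Hence $J^*(F^*x)\le(1-\lambda h/2)J^*(x)+Ch$, and any large $d$ has the stated properties.
\end{proof}

The gap need not be small, so \eqref{eq:descent} alone gives only boundedness. To control it we show that $J^*$ is semiconcave in the input directions, adapting a classical perturbation of controls \cite{cannarsa}. Let $q(x)$ be the gradient of $\Delta\mapsto J^*(x+B\Delta)$ at $0$. By \eqref{eq:lip}, it exists almost everywhere on each translate of the range of $B$.

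\begin{lemma}\label{lem:semi}
If $q(x)$ exists, then for all $\Delta\in\R^m$,
\begin{multline}\label{eq:semi}
J^*(x+B\Delta)\le J^*(x)+q(x)^T\Delta\\
+C(1+\|x\|+\|\Delta\|)(\|\Delta\|+h)^{3/2}.
\end{multline}
\end{lemma}
\begin{proof}
For $\|\Delta\|\ge1$ this follows from \eqref{eq:lip}. Otherwise, let $T=Nh\le3$ and $\|\Delta\|\le T$. Let $(x_k,u_k)$ be the optimal training process from $x$. The bound on $\pi^*$ gives $\E\|x_k\|\le C(1+\|x\|)$ for $k\le N$.

From $x+B\Delta$, apply $u_k-\Delta/T$ for $N$ steps with the same noise, and then act optimally. By Gr\"onwall's inequality, the resulting states are
\begin{equation*}
x_k+(1-k/N)B\Delta+O(T\|\Delta\|),\qquad k\le N .
\end{equation*}
Use (P) for the stage costs and \eqref{eq:lip} at step $N$ to obtain
\begin{multline*}
J^*(x+B\Delta)\le J^*(x)+q_T^T\Delta\\
+C(1+\|x\|)\big(\|\Delta\|^2/T+T\|\Delta\|\big),
\end{multline*}
where $q_T=-\frac1N\E\sum_{k<N}\delta^k\nabla_u\bar\ell(x_k,u_k)$ does not depend on $\Delta$. Letting $\Delta\to0$ at fixed $T$ shows that $\|q(x)-q_T\|\le C(1+\|x\|)T$. For a given $\Delta$, now take $T$ to be the least multiple of $h$ with $T^2\ge\|\Delta\|+h$.
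\end{proof}

The next lemma is the central step. It says that the deployed map expands volume at a rate proportional to the gap.

\begin{lemma}\label{lem:vol}
$F^*$ is injective on $S_d$. On its image, $x$ and $h\pi^*(x)$ are $C$-Lipschitz functions of $z=F^*(x)$. For every Borel $\psi\ge0$,
\begin{equation}\label{eq:vol}
\int_{S_d}\psi(F^*x)\,e^{c\Gamma(F^*x)-C\sqrt h}\,dx\le\int_{F^*(S_d)}\psi\,dz .
\end{equation}
\end{lemma}
\begin{proof}
Let $p(z)$ and $H(z)$ be the gradient and Hessian of $u\mapsto\bar J(z+hBu)/h$ at $0$. By \eqref{eq:stein},
\begin{equation*}
p(z)=\E\,q(z+hB\xi)=\tfrac1h\Sigma^{-1}\E[\xi J^*(z+hB\xi)] .
\end{equation*}
Thus $p$ is $(C/h)$-Lipschitz on bounded sets, and $H=h\,Dp\,B$ wherever $p$ is differentiable. At $u=\pi^*(x)$ and $z=F^*(x)$, optimality in \eqref{eq:bellman} gives
\begin{equation}\label{eq:foc}
\nabla_u\bar\ell(x,u)+\delta p(z)=0,\qquad A+\delta H(z)\succeq0,
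\end{equation}
where $A=\nabla_u^2\bar\ell(x,u)$. On $S_d$, $2wI\preceq A\preceq CI$.

\emph{Step 1: the gap forces negative curvature.} Fix $z\in S_d$. Let $j(v)=J^*(z+hB\Sigma^{1/2}v)/h$ and $\omega\sim\mathcal N(0,I)$. By \eqref{eq:stein},
\begin{equation*}
G:=\Sigma^{1/2}H(z)\Sigma^{1/2}=\E[\nabla j(\omega)\omega^T].
\end{equation*}
By Lemma~\ref{lem:semi}, for almost every $v$ and all $v'$,
\begin{multline}\label{eq:j}
j(v')\le j(v)+\nabla j(v)^T(v'-v)\\
+C\sqrt h\,(1+\|v\|+\|v'\|)^3 .
\end{multline}
For a unit vector $e$, let $\omega'=\omega-2(e^T\omega)e$, which is also standard normal. Add \eqref{eq:j} for the pairs $(\omega,\omega')$ and $(\omega',\omega)$ and take expectations. The result is $4e^TGe\le C\sqrt h$. The pair $(v,v')=(\omega,0)$ gives $j(0)-\E j(\omega)\le-\tr G+C\sqrt h$. Together,
\begin{equation}\label{eq:curv}
G\preceq C\sqrt h\,I,\qquad \Gamma(z)\le-\tr G+C\sqrt h .
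\end{equation}

\emph{Step 2: the inverse map.} Take $x,x'\in S_d$ with actions $u,u'$ and successors $z,z'$. By \eqref{eq:foc}, (P) and the dynamics,
\begin{align*}
\nabla_u\bar\ell(x,u')-\nabla_u\bar\ell(x,u)&=-\delta\big(p(z')-p(z)\big)\\
&\quad+O(\|x'-x\|),\\
x'-x&=z'-z-hB(u'-u)\\
&\quad+O(h\|x'-x\|).
\end{align*}
By strong convexity, the first relation gives
\begin{equation*}
h\|u'-u\|\le C\|z'-z\|+Ch\|x'-x\| .
\end{equation*}
The second then gives $\|x'-x\|\le C\|z'-z\|$. This proves injectivity and the Lipschitz claims.

The set $F^*(S_d)$ is Borel, being an injective Borel image. Let $\Psi$ be the inverse of $F^*$ on it. Almost every $z\in F^*(S_d)$ is a density point at which $p$ and the extension of $\Psi$ are differentiable. Letting $z'\to z$ in the two relations above gives
\begin{equation*}
D\Psi(z)=I+h\delta BA^{-1}Dp(z)+O(h).
\end{equation*}
All entries are bounded by $C$, so Sylvester's determinant identity yields
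\begin{equation*}
\det D\Psi(z)=\det(I_m+\delta A^{-1}H)+O(h).
\end{equation*}

\emph{Step 3: the determinant.} By \eqref{eq:foc}, the eigenvalues of $\delta A^{-1}H$ are real and at least $-1$. The last determinant thus lies between $0$ and $\exp(\delta\tr A^{-1}H)$. This exponential is at least $e^{-m}$, so it absorbs the error term:
\begin{equation*}
|\det D\Psi(z)|\le\exp(\delta\tr A^{-1}H+Ch).
\end{equation*}
Now $\tr A^{-1}H=\tr\tilde AG$, where $\tilde A=\Sigma^{-1/2}A^{-1}\Sigma^{-1/2}$ lies between $cI$ and $CI$. By \eqref{eq:curv},
\begin{equation*}
\tr\tilde AG\le c\tr G+C\sqrt h\le-c\Gamma(z)+C\sqrt h .
\end{equation*}
Formula \eqref{eq:area} gives \eqref{eq:vol}.
\end{proof}

Lemma~\ref{lem:vol} will bring almost every trajectory near the origin. To keep it there we need the local shape of $J^*$. Let $\Pi=(B^TPB)^{-1}B^TP$ and $\eta=\Pi x$, so that $\Pi B=I$ and $y=2B^TPB\eta$. The function $\nu(\eta)=\rho\,\E[y^T\xi]_+$ is a norm. Define
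\begin{equation*}
\phi(\eta)=\min_{\tilde\eta(0)=\eta}\int_0^\infty\big(\nu(\tilde\eta)+w\|\dot{\tilde\eta}\|^2\big)dt .
\end{equation*}
The minimum exists by the direct method. Scaling space by $a$ and time by $\sqrt a$ gives $\phi(a\eta)=a^{3/2}\phi(\eta)$. A straight path, and the lower bound $c\|\tilde\eta\|^{1/2}\|\dot{\tilde\eta}\|$ on the integrand, give
\begin{equation*}
c\|\eta\|^{3/2}\le\phi(\eta)\le C\|\eta\|^{3/2}.
\end{equation*}
Along a minimizer, $\dot\phi\le-\nu\le-c\phi^{2/3}$. It therefore reaches $0$ within time $C\|\eta\|^{1/2}$.

\begin{lemma}\label{lem:local}
For every $\varepsilon>0$, all sufficiently small $r>0$ and all $h\le r^4$,
\begin{equation*}
|J^*(x)-\phi(\Pi x)|\le\varepsilon r^{3/2}\qquad\forall x\in\Ball_r .
\end{equation*}
\end{lemma}
\begin{proof}
Put $v=u+\Pi f(x)$. Then $\eta_{k+1}=\eta_k+h(v_k+\xi_k)$ and
\begin{equation*}
\bar\ell=\nu(\eta)+w\|v\|^2+O\big(\|x\|^2+\|x\|\|v\|+h+h\|v\|^2\big).
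\end{equation*}
Fix a large $\Lambda$, and take $T=Nh\in[\Lambda\sqrt r,2\Lambda\sqrt r]$. Below, constants in $O(\cdot)$ may depend on $\Lambda$, while $C$ does not.

Consider a training process from $x\in\Ball_r$ for which $\E\sum_{k<N}h\|u_k\|^2$ or $\E\sum_{k<N}h\|v_k\|^2$ is $O(r^{3/2})$. Gr\"onwall's inequality gives $\E\|x_k\|^2=O(r^2)$ for $k\le N$, so both sums are $O(r^{3/2})$. Let $\tilde\eta$ be the path from $\Pi x$ with velocity $v_k$ on $[kh,(k+1)h]$. On that interval, $\E\|\tilde\eta-\eta_k\|=O(\sqrt h)$. It follows that
\begin{equation}\label{eq:compare}
\E\sum_{k<N}h\delta^k\bar\ell(x_k,u_k)=\E\,\mathcal I+O(r^2),
\end{equation}
where $\mathcal I=\int_0^T(\nu(\tilde\eta)+w\|\dot{\tilde\eta}\|^2)dt$.

For the upper bound, choose $v_k$ so that $\tilde\eta$ interpolates the minimizer defining $\phi(\Pi x)$. That minimizer reaches $0$ before time $T$ when $\Lambda$ is large. Then $\mathcal I\le\phi(\Pi x)+O(\sqrt h)$ and $\E\|\eta_N\|=O(\sqrt h)$. By \eqref{eq:upper}, $\E J^*(x_N)=O(r^2)$. Hence $J^*(x)\le\phi(\Pi x)+O(r^2)$.

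In particular $J^*(x)=O(r^{3/2})$, so \eqref{eq:compare} applies to the optimal process. On each sample path, let $t$ minimize $\nu(\tilde\eta)$ over $[0,T]$. Then $\nu(\tilde\eta(t))\le\min\{Cr,\mathcal I/T\}$, and so $\phi(\tilde\eta(t))\le C\mathcal I/\Lambda$. Concatenating paths gives $\phi(\Pi x)\le(1+C/\Lambda)\mathcal I$. Therefore
\begin{equation*}
J^*(x)\ge\frac{\phi(\Pi x)}{1+C/\Lambda}-O(r^2).
\end{equation*}
Choose $\Lambda$ large and then $r$ small.
\end{proof}

\begin{lemma}\label{lem:trap}
There is $\theta_0>0$ such that, for each sufficiently small $r>0$, the neighborhood
\begin{equation*}
\mathcal T_r=\{x: V(x-B\Pi x)\le r^2,\ \|\Pi x\|\le\theta_0r\}
\end{equation*}
is forward invariant for \eqref{eq:dt_dep} for all sufficiently small $h$.
\end{lemma}
\begin{proof}
Let $x\in\mathcal T_r$ and $\hat x=x-B\eta$. Each step has length at most $Ch$. It therefore suffices to show that $V(\hat x)$ decreases when $V(\hat x)\ge r^2/2$, and that $\|\eta\|$ decreases when $\|\eta\|\ge\theta_0r/2$.

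Since $B^TP\hat x=0$, condition \eqref{eq:clf} gives $2\hat x^TPf(\hat x)\le-\alpha V(\hat x)$. One step changes $\hat x$ by $h(I-B\Pi)f(x)$. It thus changes $V(\hat x)$ by at most
\begin{equation*}
h\big(-\alpha V(\hat x)+C\theta_0r^2\big)+Ch^2 .
\end{equation*}
For small $\theta_0$ and $h$, this is at most $-chr^2$ when $V(\hat x)\ge r^2/2$.

Let $u=\pi^*(x)$ and $z=F^*(x)$. Apply \eqref{eq:semi} at $z+hB\xi$ with $\Delta=t\eta$, $t\in(0,1)$, and take expectations. With \eqref{eq:lip}, this gives
\begin{equation*}
J^*(x+tB\eta)-J^*(x)\le t\,p(z)^T\eta+C(t\|\eta\|)^{3/2}+Ch .
\end{equation*}
By Lemma~\ref{lem:local} and the homogeneity of $\phi$, the left side is at least $\frac32t\phi(\eta)-C\varepsilon r^{3/2}$. Fixing $t$ small enough,
\begin{equation*}
p(z)^T\eta\ge c\|\eta\|^{3/2}-C(\varepsilon r^{3/2}+h).
\end{equation*}
By \eqref{eq:foc}, $2wu=-\delta p(z)-\nabla_u\chi$, and $\|\nabla_u\chi\|\le C(r+h)$. We obtain the reaching condition
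\begin{equation*}
\eta^Tu\le-c\|\eta\|^{3/2}+C(\varepsilon r^{3/2}+r^2+h).
\end{equation*}
One step changes $\|\eta\|^2$ by $2h\eta^Tu+O(hr^2+h^2)$. Choose $\varepsilon$, then $r$, then $h$ small. The change is then at most $-chr^{3/2}$ when $\|\eta\|\ge\theta_0r/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dt}]
By Lemma~\ref{lem:trap}, choose $r'$ and $r_1$ so that $\Ball_{r_1}\subset\mathcal T_{r'}\subset\Ball_r$ and $\mathcal T_{r'}$ is forward invariant for small $h$. This proves 3).

Write $\Gamma_k=\Gamma(F^*(x_k))$. Applying \eqref{eq:vol} $N$ times gives
\begin{equation*}
\int_{S_d}\exp\Big(c\sum_{k<N}\Gamma_k-CN\sqrt h\Big)dx_0\le\vol(S_d).
\end{equation*}
Let $a>0$. By Markov's inequality, the exponent exceeds $a+N\sqrt h$ on a set of volume at most $Ce^{-a-N\sqrt h}$. Sum over $N\ge1$. Outside a set of volume at most $Ce^{-a}/\sqrt h$,
\begin{equation}\label{eq:gapsum}
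\sum_{k<N}\Gamma_k\le C(a+N\sqrt h)\qquad\forall N .
\end{equation}

Almost every $x_0\in S_d$ satisfies \eqref{eq:gapsum} for some $a$. Summing \eqref{eq:descent} and using $J^*\ge c\|x\|^2$ then gives \eqref{eq:avg}. Once $C\sqrt h<r_1^2$, such a trajectory visits $\Ball_{r_1}$ and stays in $\Ball_r$ afterwards. This proves 1).

For 2), take $a=2/\sqrt h$. The exceptional set has volume at most $Ce^{-1/\sqrt h}$. Off this set, iterating \eqref{eq:descent} and using \eqref{eq:upper} and \eqref{eq:gapsum} gives
\begin{equation*}
\|x_k\|^2\le C(1-\lambda h)^k\|x_0\|+C\sqrt h\,(1+kh).
\end{equation*}
Choose $T$ with $Ce^{-\lambda T}R\le r_1^2/2$, and then $h_0$ with $C\sqrt{h_0}(2+T)\le r_1^2/2$. Then \eqref{eq:exp} holds up to $k=\lceil T/h\rceil$. At that step $x_k\in\Ball_{r_1}$, so by 3) it holds at all later steps.
\end{proof}

\subsection{Robustness}
The deployed plant and policy may differ from the ideal ones. Consider
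\begin{equation}\label{eq:pert}
x_{k+1}=F^*(x_k)+e_k(x_k,\pi^*(x_k)),
\end{equation}
where, on the graph of $\pi^*$ over $S_d$, $\|e_k\|\le h\bar d$ and
\begin{equation*}
\|e_k(x,u)-e_k(x',u')\|\le\bar d\,\big(\|x-x'\|+h\|u-u'\|\big).
\end{equation*}
With $\bar d=O(h)$, this covers the exact sampled-data plant. It also covers policy errors of size $O(\bar d)$ whose Lipschitz constant is as large as $O(\bar d/h)$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:dt}, there is $\bar d_0>0$, depending on $r$ and $R$ but not on $h$, with the following property. For $\bar d\le\bar d_0$, the theorem holds for \eqref{eq:pert}, with $\sqrt h+\bar d$ in place of $\sqrt h$ in \eqref{eq:avg}. If in addition the $e_k$ are independent random vectors that do not depend on $(x,u)$, and $e_0$ has a density, then 1) holds almost surely from \emph{every} $x_0\in\Ball_R$.
\end{corollary}
\begin{proof}
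By \eqref{eq:lip}, the perturbation adds at most $Ch\bar d(1+\|x\|)$ to \eqref{eq:descent}, so $S_d$ remains invariant for large $d$. The decrease margins in Lemma~\ref{lem:trap} are proportional to $h$, so $\mathcal T_{r'}$ remains invariant for small $\bar d_0$.

By Lemma~\ref{lem:vol}, $e_k(x,\pi^*(x))$ is a $C\bar d$-Lipschitz function of $z=F^*(x)$. Each perturbed step is therefore $F^*$ followed by an injective map whose inverse has Lipschitz constant at most $e^{C\bar d}$. Thus \eqref{eq:gapsum} holds with $N(\sqrt h+\bar d)$ in place of $N\sqrt h$, and the rest of the proof is unchanged.

For the last claim, note that $x_1\in\Ball_{R+1}$ has a density and is independent of $e_1,e_2,\dots$. Apply the first claim with radius $R+1$, conditionally on these vectors.
\end{proof}

\subsection{An Example}\label{sec:example}
Without disturbances, the exceptional set can be nonempty.

\begin{proposition}
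There are a smooth planar system, weights and a covariance satisfying Assumptions~\ref{as:sys}--\ref{as:weights} such that, for all sufficiently small $h$, system \eqref{eq:dt_dep} has an equilibrium with $1<\|x\|<5$.
\end{proposition}
\begin{proof}
Take $B=P=I$, $\beta=w=1$ and $f=-\nabla\Phi$. Here $\Phi$ is smooth, supported in the unit disc about $x_c=(3,0)$, and $\Phi(x_c)=400$. The feedback $\mu=\kappa=-f-x$ gives Assumptions~\ref{as:sys} and~\ref{as:inc} with $\alpha=2$. Let $\Sigma=\sigma^2I$ and $\rho=1/\sigma$. Fix $\gamma=\lambda\le1$ so small that Assumption~\ref{as:weights} holds for all $\sigma\ge1$.

Let $\mathcal D$ be the closed disc of radius $2$ about $x_c$. The action that leaves $x$ fixed is $u=\nabla\Phi(x)$. At this action,
\begin{equation*}
\nabla_u\chi=2\rho\,\E\big[(x+h\xi)\mathbf 1\{2x^T\xi+h\|\xi\|^2+\lambda\|x\|^2>0\}\big].
\end{equation*}
This vector field is continuous and radial. On $\mathcal D$ it therefore equals $\nabla\psi$ for some $\psi$, with $\|\nabla\psi\|\le11$ when $h$ is small. So $u=\nabla\Phi(x)$ is stationary in \eqref{eq:bellman} exactly when $x$ is a critical point of $2\Phi+\psi+\delta\bar J$.

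From any point of $\partial\mathcal D$, follow $\partial\mathcal D$ to $(1,0)$ and then the segment to the origin, at unit speed. This path avoids the support of $\Phi$ and takes time at most $8$. Along it, $\bar\ell\le70$ for small $h$. Apply its inputs in open loop. As $h\to0$, the training process converges to the path in mean square, uniformly in the starting point. By \eqref{eq:upper} and \eqref{eq:lip}, $\bar J\le560+o(1)$ on $\partial\mathcal D$. Since $\bar J\ge0$ and $2\Phi(x_c)=800$, the function $2\Phi+\psi+\delta\bar J$ attains its maximum over $\mathcal D$ at an interior point $x_h$.

It remains to show that the stationary action at $x_h$ is the optimal one. Because $\rho\sigma=1$, the Lipschitz bound on $\bar\ell$ and the constant $M$ are uniform in $\sigma$. Hence so is the constant in \eqref{eq:lip}, once $h$ is small enough in terms of $\sigma$. The formula for $G$ in Lemma~\ref{lem:vol} then gives $\|H\|\le C'/\sigma$ on $\Ball_6$, with $C'$ independent of $\sigma$. Fix $\sigma\ge\max\{1,C'\}$. For small $h$, the objective in \eqref{eq:bellman} is strictly convex on the segment from $\pi^*(x_h)$ to $\nabla\Phi(x_h)$. Both endpoints are stationary, so they coincide.
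\end{proof}

With the same weights and no noise, the argument of \cite{olkin} gives $J^*\le c_0V$ and global exponential stability of the optimal policy. The spurious equilibrium is thus created by exploration, and it persists at all high control frequencies.

\section{Conclusion and Future Work}
For the class of systems in Theorem~\ref{thm:dt}, the mean of an optimal Gaussian CLF-RL policy is practically stabilizing from almost every initial state in a given ball. The noise may have any fixed magnitude, provided the control period is short enough for it. The result tolerates small model and policy errors, and its exceptional set cannot be removed. For maximum entropy policies, a time-averaged guarantee holds for general control-affine systems on compact invariant sets.

These results concern the optimum of the training objective and small perturbations of it. They do not show that a training algorithm reaches that optimum, and the admissible period $h_0$ is not made explicit. Theorem~\ref{thm:dt} does not cover clipped actions, saturated rewards or impacts. For walking robots, a natural next step is to extend Lemma~\ref{lem:vol} to hybrid systems, where the reset map also changes volume.

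\end{document}
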